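\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp order barriers for implicit Runge-Kutta methods\\
whose exact Newton systems split into small blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton matrix of a fully implicit Runge-Kutta method contains a different
Jacobian for each stage. Southworth, Krzysik and Pazner reduce it to $2\times2$
block systems by truncating it in a Schur basis, and observe that nothing need be
truncated when there are two stages. This paper asks how high the order of a
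nonlinearly stable method, with any number of stages, can be if nothing is
truncated. A constant change of basis splits every such Newton matrix into
blocks of at most $k$ stages exactly when the Butcher matrix is block triangular
with blocks of that size, after renumbering. Among these methods, assuming that the
Butcher matrix has eigenvalues of positive real part, we prove that the highest
order is $2k+2$ under algebraic stability, with or without L-stability. It is $2k$
for symplectic methods and $2k-1$ for algebraically stable, stiffly accurate
methods. The case $k=1$ of the first statement is Hairer's order-four barrier.
Order $2k+2$ is reached by a Galerkin construction along two paths in time that
leave the time step and return. For even $k$ it uses $2k$ stages, which is the
minimum. In particular, we obtain an algebraically stable four-stage method of
order six for which exact Newton iterations need only $2\times2$ block solves.
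\end{abstract}

\section{Introduction}

\subsection{Fully implicit Runge-Kutta with exact Newton}

Let $M\mathbf u'=\mathcal N(\mathbf u,t)$ be a spatially discretized PDE with a
symmetric positive definite mass matrix. After a change of variables we may take
$M=I$. An $s$-stage Runge-Kutta method with matrix $A$, weights $b$ and nodes
$c=A\one$ computes
\[
\mathbf F_i=\mathcal N\Big(\mathbf u_n+\delta t\sum_{j}a_{ij}\mathbf F_j,\;
t_n+c_i\delta t\Big),\qquad
\mathbf u_{n+1}=\mathbf u_n+\delta t\sum_i b_i\mathbf F_i .
\]
If $A$ is invertible, each Newton iteration on these equations amounts to a solve
with
\begin{equation}\label{eq:J}
J=A^{-1}\otimes I-\diag(L_1,\dots,L_s),
\end{equation}
where $L_i$ is $\delta t$ times the Jacobian of $\mathcal N$ at stage $i$.

When all $L_i$ agree, the real Schur form of $A^{-1}$ makes \eqref{eq:J} block
triangular, with at most two stages in each diagonal block. Southworth, Krzysik and
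Pazner \cite{skp} use the same basis when the $L_i$ differ. Their most accurate
linearization, Newton-like(3), discards everything below the block triangle, and
they develop a preconditioner for the remaining $2\times2$ systems. They point
out that this linearization is exact for two-stage methods. For their methods of
order five and above it is inexact, and their experiments show an increase in
Newton iterations.

This suggests adapting the tableau to the solver. \emph{If exact Newton may couple
only two stages at a time, or more generally $k$, what order can a nonlinearly
stable method have?} We say that a method has \emph{block size at most $k$} if,
after renumbering the stages, $A$ is block lower triangular with diagonal blocks of
order at most $k$. The number of blocks is unrestricted. The $k$-stage Gauss method
gives order $2k$, and the question is whether additional blocks can improve on it.

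\subsection{Outline}

Section~\ref{sec:background} shows that block size is the only thing that decides
whether \eqref{eq:J} splits exactly under a constant change of basis.
Section~\ref{sec:barriers} states the main result, Theorem~\ref{th:main}, and proves
its upper bounds. For symplectic methods, and for algebraically stable, stiffly
accurate ones, additional blocks gain nothing over Gauss and Radau IIA, provided the
eigenvalues of $A$ have positive real part. Under algebraic stability alone they
gain exactly two orders.

The main work is to attain order $2k+2$ for every $k$, which is done in
Section~\ref{sec:construction}. Section~\ref{sec:algorithm} gives the sixth-order
method for $k=2$ and shows how it fits the solver of \cite{skp}.

\section{Background}\label{sec:background}

\subsection{Why small blocks and previous work}

Algebraically stable methods are contractive on all dissipative problems
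\cite{bb,crouzeix}, and for methods without redundant stages the converse holds
\cite{hs}. Hairer \cite{hairer} proved that an algebraically stable diagonally
implicit method, the case $k=1$, has order at most four. A classical three-stage
method of Crouzeix and N{\o}rsett attains this order \cite[Sections IV.6, IV.13]{hw},
and Boom and Zingg \cite{bz} report an L-stable example. Recent PDE analysis of this
class \cite{rs} treats two- and three-stage schemes.

There are two established ways to relax the setting. Hairer and Wanner \cite{hw81}
and Burrage \cite{burrage} keep a full matrix $A$ and restrict its spectrum. This
makes simplified Newton cheap but, by Proposition~\ref{prop:split} below, does not
split the exact Newton matrix. Hewitt and Hill \cite{hh} keep a triangular stage
matrix and pass to general linear methods. Block-structured Runge-Kutta matrices
have been studied as a source of parallelism, notably by Iserles and N{\o}rsett
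\cite{in}. We know of no earlier algebraically stable Runge-Kutta method with block
size $k\ge2$ and order above $2k$.

Our upper bound $2k+2$ is a direct extension of Hairer's argument. The construction
starts from the continuous Galerkin description of Gauss methods \cite{hulme}. Its
new ingredient is the use of two nonmonotone paths in time.

\subsection{Stability and exact splitting}

We use the two standing hypotheses of \cite{skp}.

\begin{assumption}\label{ass:eig}
The eigenvalues of $A$ lie in the open right half plane.
\end{assumption}

\begin{assumption}\label{ass:fov}
Each $L_i$ is dissipative: $\langle L_i\mathbf x,\mathbf x\rangle\le0$ for all
real $\mathbf x$.
\end{assumption}

Put $B=\diag(b)$ and
\[
G=BA+A^TB-bb^T .
\]
A method is \emph{algebraically stable} if $b\ge0$ and $G\succeq0$, and
\emph{symplectic} if $G=0$. It is \emph{stiffly accurate} if some row of $A$ equals
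$b^T$. Algebraic stability implies A-stability, so an algebraically stable method is
L-stable when its stability function satisfies $R(\infty)=0$.

A matrix $A$ is \emph{diagonally stable} if $DA+A^TD\succ0$ for some positive
diagonal $D$. This implies Assumption~\ref{ass:eig}. It also makes \eqref{eq:J}
nonsingular under Assumption~\ref{ass:fov}, and makes the stage equations uniquely
solvable for smooth dissipative $\mathcal N$ and every $\delta t>0$
\cite[Section IV.14]{hw}. For a block triangular $A$, these conclusions follow block
by block if the diagonal blocks are diagonally stable.

\begin{proposition}[Exact splitting]\label{prop:split}
Let $A$ be invertible. The following are equivalent.
\begin{enumerate}
\item[(a)] There are invertible $s\times s$ matrices $U,V$, and a partition into
blocks of at most $k$ stages, such that $(U\otimes I)J(V\otimes I)$ is block
triangular for all $L_i$ satisfying Assumption~\ref{ass:fov}.
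\item[(b)] The method has block size at most $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
If (b) holds, take permutation matrices. For the converse, we may suppose that the
triangular form is upper. Take first all $L_j=0$, and then $L_i=-I$ with the others
zero. This shows that $UA^{-1}V$ and every $Ue_ie_i^TV$ are block upper triangular.
Summing over $i$, so is $UV$. Multiplying by $(UV)^{-1}$, so are $V^{-1}A^{-1}V$ and
$V^{-1}e_ie_i^TV$.

The nested spaces spanned by the leading block columns of $V$ are therefore
invariant under all coordinate projections, so they are coordinate subspaces. They
are also invariant under $A^{-1}$, hence under $A$. This gives (b).
\end{proof}

In particular, Newton-like(3) can be exact on all dissipative problems only for
methods of block size at most two.

Let $\Pi_q$ denote the real polynomials of degree at most $q$, and let $x(c)$ be the
vector with entries $x(c_i)$. The usual simplifying conditions are, for all
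$x\in\Pi_{q-1}$,
\[
C(q):\ \sum_j a_{ij}x(c_j)=\int_0^{c_i}x,\qquad
D(q):\ \sum_i b_ix(c_i)a_{ij}=b_j\int_{c_j}^1x .
\]
The definition of $G$ gives
\begin{equation}\label{eq:CD}
(Gx(c))_j=b_j(Ax(c))_j+\sum_ib_ix(c_i)a_{ij}-b_j\,b^Tx(c).
\end{equation}
Thus $C(q)$ implies $D(q)$ whenever $Gx(c)=0$ and $b^Tx(c)=\int_0^1x$ for all
$x\in\Pi_{q-1}$.

\section{Order barriers}\label{sec:barriers}

\begin{theorem}[Highest order for block size $k$]\label{th:main}
Let $k\ge1$. Among Runge-Kutta methods that have block size at most $k$ and satisfy
Assumption~\ref{ass:eig}, with any number of stages, the highest order in each of the
following classes is exactly as shown.
\begin{center}
\begin{tabular}{llcl}
\toprule
& class & order & attained by\\
\midrule
(i) & algebraically stable & $2k+2$ & Theorem~\ref{th:exist}\\
(ii) & algebraically stable and L-stable & $2k+2$ & Section~\ref{sec:stiff}\\
(iii) & symplectic & $2k$ & $k$-stage Gauss\\
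(iv) & algebraically stable and stiffly accurate & $2k-1$ & $k$-stage Radau IIA\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The required properties of Gauss and Radau IIA are classical \cite{hw}. The rest of
this section proves the upper bounds.

We first reduce to positive weights. If an algebraically stable method has $b_i=0$,
then $G_{ii}=0$. Hence row $i$ of $G$ vanishes, and $b_ja_{ji}=0$ for all $j$. The
stages of zero weight therefore influence neither the other stages nor the result,
and may be deleted. We assume $b>0$ from now on, and denote the index sets of the
blocks by $I_1,\dots,I_n$.

\subsection{Algebraically stable methods}

The first lemma is standard \cite{hairer}, \cite[Section IV.13]{hw}.

\begin{lemma}\label{lem:standard}
Let $b>0$ and $G\succeq0$, and let the method have order $p$. Then $Gc^l=0$ whenever
$2l+2\le p$, and $C(q)$ and $D(q)$ hold whenever $2q+1\le p$.
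\end{lemma}

\begin{proof}
The order conditions give
\[
(c^l)^TGc^l=\frac{2}{(l+1)(2l+2)}-\frac1{(l+1)^2}=0,
\]
so $Gc^l=0$. For $1\le l\le q$, the sum $\sum_ib_i\big((Ac^{l-1})_i-c_i^l/l\big)^2$
is a combination of elementary weights of order $2l+1$, and their exact values make
it zero. This proves $C(q)$, and $D(q)$ follows from \eqref{eq:CD}.
\end{proof}

\begin{lemma}[The end blocks]\label{lem:ends}
Let $b>0$ and $G\succeq0$. If $C(q)$ holds, then $I_1$ contains at least $q$ distinct
nodes. If $D(q)$ holds, then so does $I_n$.
\end{lemma}

\begin{proof}
Suppose that $I_1$ has $r<q$ distinct nodes, and let $\omega$ be the monic polynomial
of degree $r$ vanishing at them. By $C(q)$, the polynomial $\Omega(t)=\int_0^t\omega$
vanishes at these nodes, so each is a double zero. Since $\Omega$ has degree $r+1$
and $\Omega(0)=0$, this forces $r=1$ and the node to be $0$. The indicator vector $v$
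of $I_1$ then satisfies
\[
v^TGv=2\sum_{i\in I_1}b_ic_i-(b^Tv)^2<0,
\]
a contradiction.

For $I_n$, apply the same argument to $\int_t^1\omega$, using $D(q)$. The only node
is then $1$, and $v^TGv=2\sum_{j\in I_n}b_j(1-c_j)-(b^Tv)^2<0$.
\end{proof}

Order $2k+3$ would imply $C(k+1)$ and hence $|I_1|>k$. This proves the upper bounds
in (i) and (ii).

The lemmas also give a stage count. If the order exceeds $2k$, then
$|I_1|=|I_n|=k$. These blocks are different, because a $k$-stage method has order at
most $2k$. Thus
\begin{equation}\label{eq:stages}
\text{algebraic stability, block size at most }k,\text{ and order above }2k
\quad\Longrightarrow\quad s\ge2k .
\end{equation}

\subsection{Symplectic methods}

If $G=0$, Assumption~\ref{ass:eig} gives
$B=\int_0^\infty e^{-tA^T}bb^Te^{-tA}\,dt\succeq0$. The method is therefore
algebraically stable, and we may again take $b>0$. Suppose its order exceeds $2k$, so
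that $C(k)$ holds. If $j$ belongs to an earlier block than $i$, then $a_{ji}=0$, and
$G_{ij}=0$ gives $a_{ij}=b_j$.

Let $t_m$ be the total weight of the first $m$ blocks. We show by induction that
block $m$ carries the $k$-point Gauss rule on $[t_{m-1},t_m]$. The induction
hypothesis and $C(k)$ give
\[
\sum_{j\in I_m}a_{ij}x(c_j)=\int_{t_{m-1}}^{c_i}x,
\qquad i\in I_m,\quad x\in\Pi_{k-1}.
\]
Put $d_i=c_i-t_{m-1}$ and $\nu_l=l\sum_{i\in I_m}b_id_i^{l-1}$. Evaluate the bilinear
form $G=0$ on the vectors $d^{\,l-1}$ and $d^{\,r-1}$, both restricted to $I_m$. This
yields $\nu_{l+r}=\nu_l\nu_r$ for $1\le l,r\le k$. Hence $\nu_l=(t_m-t_{m-1})^l$ for
$l\le2k$. The block has at most $k$ nodes and integrates $\Pi_{2k-1}$ exactly on
$[t_{m-1},t_m]$, so it is the Gauss rule.

A composite $k$-point Gauss rule strictly underestimates $\int_0^1t^{2k}\,dt$. This
contradicts the assumed order and proves the upper bound in (iii).

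\subsection{Stiffly accurate methods}

Suppose that $a_{ij}=b_j$ for all $j$. Stage $i$ is not lost when zero weights are
deleted. Otherwise the diagonal block of $A$ formed by the zero-weight stages would
have a zero row, and $A$ would be singular. With $b>0$ we have $i\in I_n$, $c_i=1$,
and $G_{ij}=b_ja_{ji}$, which vanishes for $j\notin I_n$.

Suppose the order is at least $2k$. Let $x$ be the polynomial of least degree that
equals $1$ at $t=1$ and vanishes at the nodes of $I_n$ different from $1$. If $i$ is
the only stage of $I_n$ with node $1$, then $x\in\Pi_{k-1}$, and
Lemma~\ref{lem:standard} gives
\[
0=(Gx(c))_i=b_ia_{ii}=b_i^2,
\]
a contradiction. Otherwise $x\in\Pi_{k-2}$. Let $v$ be the indicator of the stages of
$I_n$ with node $1$. For each such stage $j$, condition $D(k-1)$ gives
$\sum_lb_lv_la_{lj}=0$. Hence $v^TGv=-(b^Tv)^2<0$, again a contradiction. This proves
the upper bound in (iv).

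\section{Methods of order $2k+2$}\label{sec:construction}

\begin{theorem}[Attaining the barrier]\label{th:exist}
For every $k\ge1$ there is an algebraically stable method of order $2k+2$ and block
size $k$ with the following properties. It satisfies $C(k)$, its nodes lie in
$(0,1)$, and its diagonal blocks are diagonally stable and similar to one another.

For even $k$ it has $2k$ stages, the minimum possible, and $0<R(\infty)<1$. For odd
$k$ it has $4k$ stages.
\end{theorem}

The symplectic barrier arose because all the Gauss quadrature errors have the same
sign. We remove this obstruction by allowing integration backward in time. A second
path, moving forward at the same moment, keeps the weights positive.

\subsection{Integration along two paths}

A \emph{pair of paths} consists of two real sequences
$0=z_l^0,z_l^1,\dots,z_l^n=1$, for $l=1,2$. They need not be monotone or stay in
$[0,1]$. Write $\int_{l,m}$ for the oriented integral from $z_l^{m-1}$ to $z_l^m$,
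and set
\[
\cI_m(x)=\frac12\sum_{l=1}^2\int_{l,m}x,\qquad\text{so that}\qquad
\sum_{m=1}^n\cI_m(x)=\int_0^1x .
\]
Call the pair \emph{admissible} if $\cI_m(x^2)>0$ for every $m$ and every nonzero
$x\in\Pi_{k-1}$.

For an admissible pair, each $\cI_m$ has a $k$-point Gauss rule. Indeed, there is a
unique monic $\omega_m$ of degree $k$ with $\cI_m(\omega_mx)=0$ for all
$x\in\Pi_{k-1}$. Multiplication by $t$ modulo $\omega_m$ is self-adjoint on
$\Pi_{k-1}$ for the inner product $\cI_m(xy)$, so $\omega_m$ has $k$ simple real
zeros. Take these as the nodes $c_i$, $i\in I_m$, with Lagrange polynomials
$\ell_i\in\Pi_{k-1}$. The rule with weights $b_i=\cI_m(\ell_i)$ is exact on
$\Pi_{2k-1}$, and so $b_i=\cI_m(\ell_i^2)>0$.

Given $F\in\mathbb R^{nk}$, interpolate it in each block and integrate along each
path:
\[
x_m=\sum_{i\in I_m}F_i\ell_i,\qquad
X_{l,m}(t)=\sum_{j<m}\int_{l,j}x_j+\int_{z_l^{m-1}}^tx_m,\qquad
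g_l(F)=X_{l,n}(1).
\]
Define $A$ by the Galerkin condition
\begin{equation}\label{eq:defA}
b_i(AF)_i=\frac12\sum_{l=1}^2\int_{l,m}\ell_iX_{l,m},\qquad i\in I_m .
\end{equation}
The right side involves only $x_1,\dots,x_m$. Thus $A$ is block lower triangular, and
its $m$th diagonal block depends only on the $m$th legs of the two paths.

\begin{lemma}[Stability and order]\label{lem:paths}
The method \eqref{eq:defA} of an admissible pair is algebraically stable and
satisfies $C(k)$ and $D(k)$. If
\begin{equation}\label{eq:H1}
b^Tx(c)=\int_0^1x\qquad\text{for all }x\in\Pi_{2k+1},
\end{equation}
then its order is at least $2k+1$. If in addition
\begin{equation}\label{eq:H2}
\sum_m\int_{1,m}\omega_m=\sum_m\int_{2,m}\omega_m,
\end{equation}
then its order is $2k+2$.
\end{lemma}

\begin{proof}
\emph{Stability.} We have $b^TF=\frac12(g_1+g_2)$. Since $X_{l,m}'=x_m$, the
integrals in
\[
2F^TBAF=\frac12\sum_{l,m}\int_{l,m}(X_{l,m}^2)'=\frac12(g_1^2+g_2^2)
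\]
telescope along each path. Therefore
\begin{equation}\label{eq:G}
F^TGF=\tfrac14\big(g_1(F)-g_2(F)\big)^2\ge0 .
\end{equation}

\emph{Simplifying conditions.} If $F=x(c)$ with $x\in\Pi_{k-1}$, then every $x_m$
equals $x$, and every $X_{l,m}$ equals $X=\int_0^tx$. Hence
$b_i(AF)_i=\cI_m(\ell_iX)=b_iX(c_i)$, which is $C(k)$. In particular $A\one=c$. Also
$g_1=g_2$, so $Gx(c)=0$, and $D(k)$ follows from \eqref{eq:CD}. If $F=c^k$, then
$x_m=t^k-\omega_m$. Thus \eqref{eq:H2} says exactly that $Gc^k=0$.

\emph{Order.} We move the roots of trees, as is usual for symplectic methods
\cite{sa}. For a rooted tree $\tau$ with subtrees $\tau_1,\dots,\tau_r$ attached to
the root, let
\[
\Phi(\tau)=\prod_jA\Phi(\tau_j),\qquad
\varphi_\tau(t)=\prod_j\int_0^t\varphi_{\tau_j},\qquad
E(\tau)=b^T\Phi(\tau)-\int_0^1\varphi_\tau .
\]
Products of vectors are componentwise, and empty products are one. The function
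$\varphi_\tau$ is a monomial of degree $|\tau|-1$, and the order conditions are
$E(\tau)=0$. By $C(k)$, we have $\Phi(\tau)=\varphi_\tau(c)$ whenever all
$|\tau_j|\le k$. Consequently $G\Phi(\tau)=0$ for $|\tau|\le k$, and also for
$|\tau|=k+1$ under \eqref{eq:H2}.

We prove $E(\tau)=0$ by induction on $|\tau|$, up to the claimed order. Let
$u\circ v$ be the tree obtained by attaching $v$ to the root of $u$. If
$|u|+|v|=|\tau|$, the induction hypothesis gives
\[
E(u\circ v)+E(v\circ u)=\Phi(u)^TG\Phi(v)=0,
\]
because the smaller of $u,v$ has at most $|\tau|/2$ vertices. Moving the root to an
adjacent vertex therefore changes only the sign of $E$.

We may thus root $\tau$ at a centroid, so that all $|\tau_j|\le|\tau|/2$. If all
$|\tau_j|\le k$, then $E(\tau)=0$ by \eqref{eq:H1}. Otherwise $\tau=u\circ v$ with
$|u|=|v|=k+1$. Then $\varphi_u,\varphi_v$ are multiples of $t^k$, and
$\Phi(u),\Phi(v)$ are the same multiples of $c^k$. Hence $E(u\circ v)=E(v\circ u)$,
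and both vanish. The order cannot exceed $2k+2$, by Section~\ref{sec:barriers}.
\end{proof}

\subsection{Choice of paths}

For $\eps\ge0$, consider the \emph{basic pair}
\begin{equation}\label{eq:basic}
0\to1+\eps\to1,\qquad\qquad 0\to-\eps\to1 .
\end{equation}
Its two functionals are
\[
\cI_1(x)=\cI(x):=\frac12\int_{-\eps}^{1+\eps}\operatorname{sgn}(t)\,x(t)\,dt,
\qquad \cI_2(x)=\cI\big(x(1-\cdot)\big).
\]
The quadratic form $\cI(x^2)$ is positive definite on $\Pi_k$ when $\eps=0$. It is
negative at $x=1-t$ when $\eps=1$. Let $\eps_k\in(0,1)$ be the first value of $\eps$
at which it ceases to be positive definite on $\Pi_k$. From now on $\eps=\eps_k$.

At this value the form is positive semidefinite and singular. Every null vector
$\omega\ne0$ therefore satisfies
\begin{equation}\label{eq:null}
\cI(\omega y)=0\qquad\text{for all }y\in\Pi_k .
\end{equation}
It must have degree $k$. Otherwise $y=t\omega$ would give
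$\int_{-\eps}^{1+\eps}|t|\,\omega^2=0$. Thus the basic pair is admissible. Taking
$\omega$ monic, we have $\omega_1=\omega$ and $\omega_2(t)=(-1)^k\omega(1-t)$. Number
the stages so that $c_{k+i}=1-c_i$ and $b_{k+i}=b_i$.

\begin{lemma}[The diagonal blocks]\label{lem:blocks}
The nodes of the basic pair lie in $(0,1)$. Its two diagonal blocks are diagonally
stable, and $A_{22}=B_1^{-1}A_{11}^TB_1$, where $B_1=\diag(b_1,\dots,b_k)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

By \eqref{eq:null}, $\cI(\omega^2)=0$. The Gauss rules of $\cI_1$ and $\cI_2$ are
therefore exact on $\Pi_{2k}$, one degree more than usual. Their sum is symmetric
about $1/2$, so it is also exact on $(t-\frac12)^{2k+1}$. This proves
\eqref{eq:H1}.

For \eqref{eq:H2}, put $\kappa=\int_0^{1+\eps}\omega$. Since $\cI(\omega)=0$, we have
$\int_0^{-\eps}\omega=-\kappa$. Substituting $1-t$ in the second legs gives
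\begin{equation}\label{eq:kappa}
\sum_m\int_{1,m}\omega_m=\big(1-(-1)^k\big)\kappa=-\sum_m\int_{2,m}\omega_m .
\end{equation}
For even $k$ both sums vanish, and the basic pair has order $2k+2$.

For general $k$, divide $[0,1]$ into intervals of lengths $h_1,\dots,h_r$. On
interval $j$ place a scaled copy of \eqref{eq:basic}, either unchanged
($\sigma_j=1$) or with its two paths exchanged ($\sigma_j=-1$). Call the resulting
pair a \emph{chain}. A chain is admissible and satisfies \eqref{eq:H1}. Its nodes lie
in $(0,1)$, and its diagonal blocks are $h_jA_{11}$ and $h_jA_{22}$. Copy $j$
contributes $\sigma_jh_j^{k+1}$ times the quantities in \eqref{eq:kappa}. A chain
therefore has order $2k+2$ whenever
\begin{equation}\label{eq:chain}
\sum_j\sigma_jh_j^{k+1}=0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
For even $k$ use the basic pair. For odd $k$ use the chain with $h_1=h_2=\frac12$ and
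$\sigma=(1,-1)$. Lemmas~\ref{lem:paths} and~\ref{lem:blocks} give the order,
stability and block properties, and \eqref{eq:stages} gives minimality. The value of
$R(\infty)$ is computed in \eqref{eq:Rinf} below.
\end{proof}

\begin{remark}[Odd $k$]
For odd $k$, the basic pair still has order at least $2k+1$, with the minimum number
$2k$ of stages. For $k=1$ it is the classical third-order method with diagonal entry
$(3+\sqrt3)/6$.
\end{remark}

\subsection{The stiff limit}\label{sec:stiff}

For a chain, $R(\infty)=1+b^TF$, where $\one+AF=0$. Put $U_l=1+X_{l,m}$ on leg $m$.
By \eqref{eq:defA}, the equations of block $m$ become
\begin{equation}\label{eq:stiff}
U_1'=U_2'\in\Pi_{k-1},\qquad
\sum_{l=1}^2\int_{l,m}xU_l=0\quad\text{for all }x\in\Pi_{k-1}.
\end{equation}
Since the diagonal block is invertible, \eqref{eq:stiff} has a unique solution for
any values of $U_1,U_2$ at the starts of their legs. Taking $x=U_1'$ shows that the
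two end values have the same Euclidean norm as the two starting values. The block
thus defines an orthogonal $2\times2$ matrix $O_m$, unchanged by affine rescaling of
time, and
\[
R(\infty)=e^TO_n\cdots O_1e,\qquad e=(1,1)^T/\sqrt2 .
\]

Consider the basic pair, and let $\Sigma$ exchange the two coordinates. The map
$t\mapsto1-t$ takes the second leg of each path to the reversed first leg of the
other. Reversing both legs does not change \eqref{eq:stiff}, so
$O_2=\Sigma O_1^{-1}\Sigma$. Hence $O=O_2O_1$ is a rotation, through an angle $\psi$,
say.

In the first block, the solution with starting values $(1,1)$ is
$U_1=U_2=\omega/\omega(0)$. It follows that
\[
\cos\psi=(O_1e)^T\Sigma(O_1e)=\frac{\omega(1+\eps)\,\omega(-\eps)}{\omega(0)^2},
\qquad
\omega(1+\eps)^2+\omega(-\eps)^2=2\omega(0)^2 .
\]
Moreover, \eqref{eq:null} gives $\cI\big((t\omega^2)'\big)=0$, that is,
$(1+\eps)\,\omega(1+\eps)^2=\eps\,\omega(-\eps)^2$. All zeros of $\omega$ lie in
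$(0,1)$, so the basic pair has
\begin{equation}\label{eq:Rinf}
R(\infty)=\cos\psi=(-1)^k\,\frac{2\sqrt{\eps(1+\eps)}}{1+2\eps},
\qquad 0<|R(\infty)|<1 .
\end{equation}

We can now complete Theorem~\ref{th:main}(ii). Exchanging the paths replaces $O$ by
$\Sigma O\Sigma=O^{-1}$, so a chain has $R(\infty)=\cos\big(\psi\sum_j\sigma_j\big)$.
Since $\cos\psi\ne1$, there is an integer $r\ge1$ with $\cos r\psi<0$. Take $r+1$
unchanged copies of length $h$ and one exchanged copy of length $(r+1)^{1/(k+1)}h$,
with $h$ chosen to make the total length one. This chain satisfies \eqref{eq:chain}
and has $R(\infty)<0$. The chain with two equal lengths and $\sigma=(1,-1)$ satisfies
\eqref{eq:chain} and has $R(\infty)=1$.

Denote these methods by $(A',b')$ and $(A'',b'')$, and combine them as
\[
A=\diag(A',A''),\qquad b=\big(\vartheta b',(1-\vartheta)b''\big),\qquad
0<\vartheta<1 .
\]
This preserves order, block size and Assumption~\ref{ass:eig}. It preserves algebraic
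stability because
\[
F^TGF=\vartheta F'^TG'F'+(1-\vartheta)F''^TG''F''
+\vartheta(1-\vartheta)\big(b'^TF'-b''^TF''\big)^2 .
\]
The stability function is $\vartheta R'+(1-\vartheta)R''$, which vanishes at infinity
for a suitable $\vartheta$. Theorem~\ref{th:main} is proved.

\section{Algorithm description}\label{sec:algorithm}

We now specialize to $k=2$. Put $\xi=2t-1$ and $u=2\eps(1+\eps)$. The values of
$2\cI$ on $1,\xi,\dots,\xi^4$ are
\[
1,\qquad u,\qquad \tfrac13,\qquad u+u^2,\qquad \tfrac15 .
\]
Their $3\times3$ Hankel determinant vanishes when
\[
135u^4+180u^3+72u^2=4 .
\]
The unique positive root is $u\approx0.18980694$, giving
$\eps_2\approx0.08728483$. The nodes of the first block correspond to the roots of
\[
\xi^2-\alpha\xi+\alpha u-\tfrac13=0,\qquad \alpha=\frac{u(2+3u)}{1-3u^2}.
\]
Formula \eqref{eq:defA} then defines the method exactly. Table~\ref{tab:six} lists
rounded coefficients.

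\begin{table}[ht]
\centering
\[
\begin{array}{r|rrrr}
0.36088365& 0.47893146&-0.11804781&0&0\\
0.91251189& 0.75474558& 0.15776631&0&0\\
0.63911635&-0.38209757&-0.01382817& 0.47893146&0.55611064\\
0.08748811&-0.01876740& 0.10870203&-0.16021283&0.15776631\\
\hline
&0.28788267&0.21211733&0.28788267&0.21211733
\end{array}
\]
\caption{The algebraically stable method of order six with two $2\times2$ blocks.
Here $G=gg^T$ with $g\approx(0.439176,\,0.148109,\,-0.439176,\,-0.148109)^T$, and
$R(\infty)\approx0.5246$.}
\label{tab:six}
\end{table}

One time step consists of the following.
\begin{enumerate}
\item Solve the equations for $\mathbf F_1,\mathbf F_2$ by Newton's method.
\item With these fixed, solve the equations for $\mathbf F_3,\mathbf F_4$ by Newton's
method.
\item Set $\mathbf u_{n+1}=\mathbf u_n+\delta t\sum_ib_i\mathbf F_i$.
\end{enumerate}
In either of the first two steps, the exact Newton matrix is
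$K\otimes I-\diag(L_1,L_2)$, where $K$ is the inverse of the diagonal block and
$L_1,L_2$ now denote the Jacobians of its two stages. Dividing block row $i$ by
$K_{ii}>0$ gives
\[
\begin{bmatrix} I-\widehat L_1&\phi I\\[2pt]
-\frac{\beta^2}{\phi}I& I-\widehat L_2\end{bmatrix},\qquad
\widehat L_i=\frac{L_i}{K_{ii}},\quad \phi=\frac{K_{12}}{K_{11}},\quad
\beta^2=-\frac{a_{12}a_{21}}{a_{11}a_{22}}\approx1.179 .
\]
This is the model system analyzed in \cite[Section 4]{skp}, with $\eta=1$. Here it is
the true Jacobian, with no term neglected.

The preconditioner of \cite{skp} replaces the Schur complement
$S=I-\widehat L_2+\beta^2(I-\widehat L_1)^{-1}$ by $\gamma_*I-\widehat L_2$, where
$\gamma_*=1+\beta^2$. Direct multiplication gives
\[
I-S(\gamma_*I-\widehat L_2)^{-1}
=-\beta^2\,\widehat L_1(I-\widehat L_1)^{-1}(\gamma_*I-\widehat L_2)^{-1}.
\]
Under Assumption~\ref{ass:fov}, $\|\widehat L_1(I-\widehat L_1)^{-1}\|\le1$ and
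$\|(\gamma_*I-\widehat L_2)^{-1}\|\le1/\gamma_*$. With exact inner solves, the
right side therefore has norm at most $\beta^2/(1+\beta^2)<0.55$, independently of
the mesh and the time step.

\begin{remark}[Comparison with sixth-order Gauss]
Exact splitting has a price. Compared with the three-stage Gauss method, this method
has one more stage and has stage order two rather than three. The leading coefficient
of $e^z-R(z)$ is approximately $3.3\times10^{-4}$, about $34$ times the Gauss value
in modulus. We have not tested the method on PDEs and make no claim about relative
run times.
\end{remark}

\section{Conclusions}

Under Assumption~\ref{ass:eig}, restricting exact Newton to blocks of $k$ stages
limits an algebraically stable method to order $2k+2$. This order is attained for
every $k$, also by L-stable methods. Adding stiff accuracy lowers the limit to
$2k-1$, and symplecticity lowers it to $2k$. For the $2\times2$ systems of
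\cite{skp}, the three limits are six, three and four.

One question about stage counts remains open. For order $2k+2$ the minimum is $2k$
when $k$ is even. For odd $k\ge3$ we have shown only that it lies between $2k$ and
$4k$.

\appendix
\section{Proof}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
\emph{Nodes.} By symmetry it suffices to treat the first block. Exactness on
$\Pi_{2k-1}$ gives
\[
b_ic_i=\cI(t\ell_i^2)=\frac12\int_{-\eps_k}^{1+\eps_k}|t|\,\ell_i^2>0,
\]
so $c_i>0$.

For the upper bound, let $\eps$ vary in $[0,\eps_k]$. Let $p_\eps$ be the monic
orthogonal polynomial of degree $k$ for the weight $|t|$ on $(-\eps,1+\eps)$. Taking
$y\in t\,\Pi_{k-1}$ in \eqref{eq:null} shows that $p_{\eps_k}=\omega$. The largest
zero of $p_\eps$ is continuous in $\eps$ and is less than $1$ when $\eps=0$. It is
enough to show that it never equals $1$.

Suppose that it does for some $\eps\in(0,\eps_k]$. Then $y=tp_\eps/(t-1)$ belongs to
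$\Pi_k$, and all its zeros are real and at most $1$. In particular,
\begin{equation}\label{eq:reflect}
y(1+v)^2\ge y(1-v)^2\qquad\text{for }v\ge0 .
\end{equation}
Orthogonality of $p_\eps$ to $p_\eps/(t-1)$ gives
$\int_{-\eps}^{1+\eps}(1-t)y^2/|t|\,dt=0$. Since $|t|\le1$ on $[-\eps,1]$ and
$|t|\ge1$ on $[1,1+\eps]$, it follows that
\[
\int_{-\eps}^{1+\eps}(1-t)y^2\,dt\le0 .
\]
Also, $\cI$ is nonnegative on the square of $y(1-\cdot)$, because $\eps\le\eps_k$.
This means that $\int_{-\eps}^1y^2\ge\int_1^{1+\eps}y^2$. Combining the two
inequalities,
\begin{align*}
0&\ge\int_{-\eps}^{1+\eps}(1-t)y^2\,dt
-\eps\Big(\int_{-\eps}^1y^2-\int_1^{1+\eps}y^2\Big)\\
&=\int_{-\eps}^{1-\eps}(1-\eps-t)y^2\,dt
+\int_0^\eps(\eps-v)\big(y(1+v)^2-y(1-v)^2\big)\,dv .
\end{align*}
The first integral in the last line is positive, and the second is nonnegative by
\eqref{eq:reflect}. This is a contradiction.

\emph{First block.} Return to $\eps=\eps_k$, and let $D$ be diagonal with entries
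$b_i(1+\eps/c_i)>0$. Every nonzero $F\in\mathbb R^k$ has the form $F_i=X'(c_i)$, where
$X=tq$ and $0\ne q\in\Pi_{k-1}$. By $C(k)$, $(A_{11}F)_i=X(c_i)$. We use the
identities
\[
qX'=\tfrac12q^2+\tfrac12(tq^2)',\qquad
\cI(f')=\tfrac12\big(f(1+\eps)+f(-\eps)\big)-f(0).
\]
Exactness of the quadrature then gives
\[
F^TDA_{11}F=\cI(XX')+\eps\,\cI(qX')
=\frac\eps2\,\cI(q^2)+\frac{(1+\eps)(1+2\eps)}4\,q(1+\eps)^2>0 .
\]
Thus $A_{11}$ is diagonally stable.

\emph{Second block.} For $x\in\Pi_{k-1}$ and $1\le j\le k$, conditions $D(k)$ and
$C(k)$ give
\[
\sum_{i=1}^kb_i\,x(1-c_i)(A_{22})_{ij}
=b_j\int_0^{c_j}x(1-t)\,dt
=b_j\sum_{i=1}^k(A_{11})_{ji}\,x(1-c_i).
\]
The nodes are distinct, so $B_1A_{22}=A_{11}^TB_1$. Finally, with $D'=B_1^2D^{-1}$,
\[
D'A_{22}+A_{22}^TD'=(B_1D^{-1})\big(DA_{11}+A_{11}^TD\big)(B_1D^{-1})\succ0 .
\qedhere
\]
\end{proof}

\end{document}
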